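# Policy Optimization for Robust MDP Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization solves a Markov decision process (MDP) by running an online learner at every state on the current action values. It is a natural method for robust MDPs with $s$-rectangular uncertainty sets, whose optimal policies may be randomized. We show that it can fail even when the model is known and every policy is evaluated exactly.

We construct robust MDPs with $S$ states, two actions and effective horizon $H=\mathrm{poly}(S)$ on which the first $H^{\Omega(S)}$ iterates of policy mirror descent are all suboptimal by a constant. One instance works for all standard mirror maps, every regularization strength, every constant step size, and bounded piecewise monotone schedules. The continuous-time Euclidean method converges in polynomial time. Our construction rectifies the small oscillations caused by discrete updates and amplifies them exponentially. For natural policy gradient we also prove a finite-horizon lower bound of $2^{\Omega(H)}$ iterations that holds for every step-size sequence.

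## 1 Introduction

A policy trained in one environment may perform badly after a small change in the dynamics. Robust MDPs address this by evaluating a policy under the worst transition kernel in an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). Under an $s$-rectangular set, nature chooses the transitions of all actions at a state jointly, and every optimal policy may be randomized (Wiesemann et al., 2013).

For this reason Dong et al. (2022) proposed to learn robust MDPs by policy optimization. Their method evaluates the current policy against the worst-case kernel and then takes an exponential weights step at each state. They also suggested that other online learners with sublinear regret could take the place of exponential weights.

In an ordinary MDP this works because the total regret is a fixed weighted sum of the regrets at the individual states (Even-Dar et al., 2004). In a robust MDP the weights depend on nature's response, which changes with the policy. Lemma 2 of Dong et al. exchanges the sum over episodes with these weights, and that step is not justified. The difficulty remains when the model is known, so it is separate from exploration. This leads to the following question.

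> *Does online learning at each state solve an $s$-rectangular robust MDP in polynomially many iterations?*

We answer it negatively for policy mirror descent. Changing the mirror map, regularizing the update, or annealing the step size does not restore a polynomial bound. Online gradient descent, for example, has small regret at every state on every time interval, yet its robust regret stays linear for exponentially many iterations. Our instances are also zero-sum stochastic games, so the results apply to training against a best-responding opponent. Table 1 gives a comparison.

**Table 1.** Iterations needed with exact policy evaluation. Here $S$ is the number of states, $H$ the horizon or effective horizon, and $\epsilon$ the accuracy. The lower bounds hold for constant $\epsilon$.

| | Uncertainty set | Mirror map | Step sizes | Iterations |
|---|---|---|---|---|
| Agarwal et al. (2021) | none | entropy | constant | $O(H^2/\epsilon)$ |
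| Claim 1, after Li et al. (2022) | $(s,a)$ | Euclidean | constant | $\tilde O(H^2/\epsilon)$ |
| Claim 1 | $s$ | Euclidean | infinitesimal | time $\tilde O(H^2/\epsilon)$ |
| **Theorem 1** | $s$ | any regular map | constant, or bounded and piecewise monotone | $\ge H^{S/40}$ |
| **Theorem 2** | $s$ | entropy | arbitrary | $\ge 2^{\Omega(H)}$ |

## 2 Related work

**RL with robust MDP.** Lu et al. (2024) and He et al. (2025) show that learning a robust policy from the nominal environment requires assumptions on exploration. The latter also report flaws in the analysis of Dong et al. Their obstacles are statistical. Ours concerns optimization and persists with unlimited data.

**Robust policy optimization.** Li et al. (2022) prove convergence of policy mirror descent under $(s,a)$-rectangular sets. Wang et al. (2024) state $O(1/\epsilon)$ and linear rates for a mirror descent method under $s$-rectangular sets. For the updates covered by our theorems, no such rate can hold with polynomial constants and an arbitrary worst-case kernel. Kitamura et al. (2026) give counterexamples for projected subgradient descent in general robust MDPs.

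In zero-sum stochastic games, polynomial guarantees are known for other methods. These include two-timescale policy gradient (Daskalakis et al., 2020) and methods with a slowly updated critic (Wei et al., 2021; Zhang et al., 2022). Our instances can also be solved efficiently by robust value iteration.

**Lower bounds for learning dynamics.** Softmax policy gradient can take exponential time in ordinary MDPs (Li et al., 2023), where natural policy gradient is fast. Follow-the-regularized-leader can take exponential time in potential games (Anagnostides et al., 2026). That it forgets old payoffs slowly is a familiar source of lower bounds, and we use this in Theorem 2. Theorem 1 needs a different mechanism, since Euclidean and regularized updates do forget. Its main gadget is modeled on the charge pump of electronics (Dickson, 1976).

## 3 Robust MDP and uncertainty sets

**Robust Markov decision process.** There are $S$ states, rewards $r(s,a)\in[0,1]$, and a discount factor $\gamma=1-1/H$. Two actions, $+1$ and $-1$, suffice for our purposes. We describe a stationary policy by
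$$y(s)=\pi(+1\mid s)-\pi(-1\mid s)\in[-1,1].$$

**Definition 3.1 (Rectangular uncertainty sets).** An uncertainty set is *$s$-rectangular* if it is a product of compact convex sets $\mathcal P(s)$, each containing choices of the pair $(P(\cdot\mid s,a))_{a=\pm1}$. It is *$(s,a)$-rectangular* if each $\mathcal P(s)$ is also a product over actions.

**Robust Bellman equation.** The robust value of $\pi$ is the unique solution of
$$V^\pi(s)=\min_{P\in\mathcal P(s)}\sum_a\pi(a\mid s)\big[r(s,a)+\gamma P(\cdot\mid s,a)V^\pi\big].\tag{1}$$
One stationary policy $\pi^*$ maximizes it at all states, and we denote its value by $V^*$ (Wiesemann et al., 2013). A *worst-case kernel* attains the minimum in (1) at every state.

In the finite-horizon version there are $H$ steps, $\gamma=1$, and policies and uncertainty sets may depend on the step.

**Regret.** A policy is *$\epsilon$-suboptimal* if the mean of $V^*-V^\pi$ under the initial distribution is at least $\epsilon$. The sum of these means over the first $K$ iterates is $\mathrm{Regret}(K)$.

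## 4 Algorithm

**Policy evaluation.** At iteration $k$, the algorithm obtains a worst-case kernel $P_k$ for $\pi_k$ and computes
$$Q_k(s,a)=r(s,a)+\gamma P_k(\cdot\mid s,a)V^{\pi_k},\qquad q_k(s)=\tfrac12\big(Q_k(s,+1)-Q_k(s,-1)\big).$$
In our lower bounds each $\mathcal P(s)$ is a polytope, and $P_k$ is any minimizing vertex. In game terms, nature plays a deterministic best response. Ties between vertices may be broken in any way.

**Policy improvement step.** Call a mirror map $\omega$ *$\Gamma$-regular* if it is even and twice continuously differentiable on $(-1,1)$, with $\omega''\ge1$ there and $\omega''\le\Gamma$ on $[-\frac12,\frac12]$. After scaling, this includes the Euclidean, entropic, Tsallis (index below one) and log-barrier maps.

Let $D_\omega$ be the Bregman divergence and let $\tau\ge0$ be a regularization strength. Starting from the uniform policy, each state performs
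$$y_{k+1}=\arg\max_{y\in[-1,1]}\big\{\beta_k\,(q_ky-\tau\omega(y))-D_\omega(y,y_k)\big\}.\tag{2}$$
Put $\theta=\omega'(y)$ and $\bar\theta=\omega'(1^-)\in[1,\infty]$. Then (2) reads
$$\theta_{k+1}=\mathrm{clip}_{[-\bar\theta,\bar\theta]}\ \frac{\theta_k+\beta_kq_k}{1+\beta_k\tau}.$$
The entropic map with $\tau=0$ gives natural policy gradient, that is, exponential weights. The Euclidean map $\omega=y^2/2$ gives online gradient descent.

The following claim shows why one might expect (2) to be efficient. It is proved in Appendix C.

**Claim 1.** *Take the Euclidean map and $\tau=0$. Then $\|V^*-V^{\pi_t}\|_\infty\le\epsilon$ once $t$ exceeds a threshold of order $H^2\epsilon^{-1}\log(2H/\epsilon)$, in each of the following cases.*

*(a) The set is $s$-rectangular, and $\pi_t$ follows the continuous-time version of (2).*

*(b) The set is $(s,a)$-rectangular, $P_k$ minimizes separately for each action, and $\beta_k=1$.*

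## 5 Theoretical results

### 5.1 Results for general mirror maps

**Theorem 1 (Lower bound for policy mirror descent).** *For every $\Gamma\ge1$ there is $n_0$ with the following property. For all integers $N\ge1$ and $n\ge\max\{N,n_0\}$, there is an $s$-rectangular robust MDP with $S=3N+7$ states, two actions, $H=n^{160}$, a uniform initial distribution, and at most three vertices in each $\mathcal P(s)$.*

*Run (2) on this MDP with any $\Gamma$-regular map, any $\tau\ge0$, and positive step sizes that are either*

- *constant, of any magnitude, or*
- *at most $1$, and divisible into at most $H^{1/4}$ consecutive monotone stretches.*

*Then $\pi_k$ is $1$-suboptimal for every $k\le H^{S/40}$.*

**Remark 5.1.** Taking $n=N$ gives instances of polynomial description length that require $2^{\Omega(S\log S)}$ iterations. The step sizes may be chosen with full knowledge of the instance. Together with Claim 1(b), the theorem separates the two kinds of rectangularity exponentially.

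**Remark 5.2.** Online gradient descent with $\beta=1/(H\sqrt K)$ has regret at most $3H\sqrt K$ at every state, on every subinterval of $[K]$. Nevertheless $\mathrm{Regret}(K)\ge K$ for all $K\le H^{S/40}$. So even interval regret at every state implies no bound of the form $\mathrm{poly}(S,H)K^{1-c}$ with fixed $c>0$.

The proof is in Appendix A, and we outline it here. In continuous time no value ever decreases. A discrete step can overshoot a kink of the robust value, which causes a loss proportional to $\beta$. The task is to accumulate about $1/\beta$ such losses using only $O(\log(1/\beta))$ states.

Consider two states $u,v$ whose losses relative to the optimum are approximately
$$g(u)=\max\{y(u)+I,\ g(v)-\chi y(u)\},\qquad g(v)=\max\{y(v),\ g(u)-\chi y(v)\},$$
where $\chi$ is small and the input $I$ alternates between $0$ and $d$. When $I=d$, nature sends $v$ to $u$, and the learner at $v$ raises $y(v)$ to about $y(u)+d$. When $I=0$, nature sends $u$ to $v$, and $y(u)$ catches up. Each update improves on the current worst case, yet both losses grow by $d$ per cycle.

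A third state acts as a clock and resets the pair after many cycles. The result is a slower and larger oscillation, which drives the next pair. The essential point is that the ratio of amplitude to period is almost preserved from one level to the next. After $O(\log(1/\beta))$ levels, the amplitude no longer depends on $\beta$.

### 5.2 Results for natural policy gradient

For exponential weights we can remove all restrictions on the step sizes and work in the episodic setting.

**Theorem 2 (Lower bound for arbitrary step sizes).** *For every $H\ge4$ there is a finite-horizon $s$-rectangular robust MDP with $O(H)$ states, two actions and total reward in $[0,1]$ such that the following holds. For every sequence of positive step sizes, the natural policy gradient iterate $\pi_k$ is $\frac1{16}$-suboptimal for all $k\le\frac18(8/7)^{H-3}$.*

The proof is in Appendix B. Each layer reacts to a weighted average of the past losses of the next layer, so old losses survive unless the step sizes grow quickly. A matching-pennies state in the last layer ensures that a constant fraction of the weight of large steps falls on iterations with high loss.

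## 6 Conclusion and future directions

We showed that policy mirror descent with an exact robust critic is not a polynomial method for $s$-rectangular robust MDPs. A polynomial guarantee needs more than the regret bounds of the individual learners, for example a slowly changing critic or additional structure in the uncertainty set.

Several questions remain. Our uncertainty sets are general polytopes, and we do not prove the lower bounds for $\ell_1$ balls. Theorem 1 is discounted, and it does not cover arbitrarily oscillating schedules, momentum, or a critic that includes the regularizer. We have not optimized its exponents, and we do not know whether $H^{O(S)}$ iterations always suffice.

## A Proof of Theorem 1

Throughout this appendix, constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\Gamma$, and $n$ is sufficiently large in terms of $\Gamma$.

### A.1 Circuits

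A *circuit* is a finite set of states, each with a list of *modes*. A mode at $s$ is an expression $\sigma y(s)+c+\sum_{s'}w(s')g(s')$ with
$$w\ge0,\quad|\sigma|\le1,\quad1-\|w\|_1\ge n^{-150},\quad|\sigma|+|c|\le n^9(1-\|w\|_1).\tag{3}$$
The *loss* $g$ of a policy $y$ is defined by requiring $g(s)$ to equal the largest mode at $s$. It exists and is unique by contraction. A mode attaining the maximum is *active*.

**Lemma 1.** *Let $\kappa=n^{75}$. Every circuit is realized by an $s$-rectangular robust MDP with $H=n^{160}$ and two additional states. In this MDP, $V^\pi=H/2-\kappa g$ on circuit states, and $q_k(s)=-\kappa\sigma$ for the slope $\sigma$ of an active mode.*

*Proof.* Give circuit states reward $1/2$. Add absorbing states WIN and LOSE with rewards $1$ and $0$. For each mode and action $a$, move to a circuit state $s'$ with probability $w(s')/\gamma$. Divide the remaining probability so that
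$$\tfrac{\gamma H}2\big(P(\mathrm{LOSE})-P(\mathrm{WIN})\big)=\kappa(\sigma a+c).$$
This is possible because (3) gives
$$2\kappa(|\sigma|+|c|)/H\le\tfrac12(1-\|w\|_1)\le\gamma-\|w\|_1.$$
Let $\mathcal P(s)$ be the convex hull of these kernels. Substituting $V^\pi=H/2-\kappa g$ into (1) gives the equations defining $g$. Minimizing vertices are active modes. ∎

From now on we rename $\kappa\beta_k$ as $\beta_k$ and $\tau/\kappa$ as $\tau$. The update becomes
$$\theta_{k+1}(s)=\mathrm{clip}\ \frac{\theta_k(s)-\beta_k\sigma_k(s)}{1+\beta_k\tau},\tag{4}$$
and a bounded schedule has $\beta_k\le\kappa$. Write $t_k=\sum_{i<k}\beta_i$. By regularity, $y$ is a $1$-Lipschitz function of $\theta$, and $|\theta|\le\Gamma|y|$ when $|y|\le1/2$.

Update (4) preserves $\tau|\theta|\le1$, so $|y_{k+1}-y_k|\le2\beta_k$. Now compare the losses of two policies at a state where they differ most. For some mode at that state,
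$$\|\Delta g\|_\infty\le|\sigma|\,\|\Delta y\|_\infty+\|w\|_1\|\Delta g\|_\infty.$$
Hence (3) gives
$$\|g_k-g_i\|_\infty\le2n^9(t_k-t_i)\qquad(i\le k).\tag{5}$$

### A.2 Design of the instance

Set
$$\alpha=n^{-2},\quad\chi=\alpha^{11},\quad\lambda=\alpha^{15},\quad\delta=\alpha^{31},\quad\mu=n^{-150},\quad T_j=\alpha^{-6(j+3)}.$$
The *amplifier* $\mathcal X$ consists of a reference state $R$, clocks $C_0,\dots,C_N$, and pairs $u_j,v_j$ for $1\le j\le N$. Write $v_0=C_0$, and let $\bar s$ denote the other member of the pair containing $s$. The inputs to a pair are
$$I_{u_j}=(1-\alpha)g(v_{j-1}),\qquad I_{v_j}=0.$$
There are three further states, $p$, $z$ and $f$. In the table, $y$ is the policy at the state in question.

| State | Modes |
|---|---|
| $R$ | $y$; $\ -y$ |
| $C_0$ | *kick:* $y$; *drift:* $(1-n^{-45})g(C_0)-y/T_0$ |
| $C_j$, $j\ge1$ | *kick:* $y$; *drift:* $-y/T_j$; *wall:* $-y-1/T_j$ |
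| $s\in\{u_j,v_j\}$ | *hold:* $(1-\lambda)g(s)+\lambda\big[y+I_s+\frac\alpha2g(C_j)\big]$ |
| | *drain:* $y+I_s+\frac{\alpha^2}{2T_j}g(R)$ |
| | *charge:* $(1-\chi)g(\bar s)-\chi y$ |
| $p$ | *hold:* $(1-\mu)g(p)+\mu y$; *charge:* $-y+\alpha\sum_{s\in\mathcal X}g(s)$ |
| $z$ | $(1-\mu)g(z)+\mu(1-y)/2$ |
| $f$ | $y-\frac14$; $\ \frac14-y$ |

All modes satisfy (3). Including WIN and LOSE, there are $3N+7$ states.

A mode $(1-\lambda)g(s)+\lambda X$ is at most $g(s)$ exactly when $X\le g(s)$, and it is active exactly when $X=g(s)$. Such a self-loop therefore slows the learner without changing the loss. In particular,
$$g(C_0)=\max\{y,-n^9y\},\qquad g(z)=\tfrac{1-y}2,\qquad g(p)=\max\Big\{y,\,-y+\alpha\sum_{\mathcal X}g\Big\}.$$
For $s\in\{u_j,v_j\}$ we obtain
$$g(s)=\max\{y(s)+b_s,\ (1-\chi)g(\bar s)-\chi y(s)\},\qquad b_s=I_s+\tfrac\alpha2\max\Big\{g(C_j),\tfrac{\alpha}{T_j}g(R)\Big\}.\tag{6}$$

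We say that gate $j$ is *closed* if $g(C_j)>\alpha g(R)/T_j$. Drain is then inactive. The gate is *open* if the reverse strict inequality holds, and hold is then inactive.

All losses are nonnegative. For the pairs this follows by induction on $j$. If $b_s\ge0$, then (6) gives $(1+\chi)g(s)\ge(1-\chi)g(\bar s)$, and we apply this to the member with the smaller loss. For the other states it is immediate.

The policy with $y(z)=1$, $y(f)=1/4$ and $y=0$ elsewhere has $g\equiv0$. It is therefore optimal, and $V^*-V^\pi=\kappa g$.

### A.3 Regret analysis

*Proof of Theorem 1.* We have $H^{S/40}=n^{12N+28}\le T_N$ and $\kappa n^{-73}\ge S$. It therefore suffices to fix $k\le T_N$ and derive a contradiction from
$$\|g_k\|_\infty\le n^{-73}.\tag{7}$$

At $z$, update (4) gives $\theta_k\le\frac\mu2\min\{t_k,1/\tau\}$. On the other hand, (7) gives $\theta_k\ge y_k>1/2$. Hence
$$\tau\le\mu,\qquad t_k\ge1/\mu.\tag{8}$$

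*Constant steps $\beta>\kappa$.* Consider the map
$$F(a)=\min\{\bar\theta,(\beta-a)/(1+\beta\tau)\}.$$
It is nonincreasing and maps $[0,\beta]$ into itself. Its fixed point is $a^*=\min\{\bar\theta,\beta/(2+\beta\tau)\}$, and $a^*\ge\omega'(1/2)$ by (8).

At $f$, the update sends $\theta\in[-a^*,0]$ to $F(-\theta)\in[a^*,\beta]$. It sends $\theta\in[a^*,\beta]$ to $-F(\theta)\in[-a^*,0]$. Since $\theta_1=0$, the policy $y(f)$ never lies in $(0,1/2)$. Thus $g_k(f)\ge1/4$, contradicting (7).

*Steps at most $\kappa$.* Consider the iterations $i<k$ with $t_k-t_i\le n^{77}$. By (8), their steps sum to at least $n^{77}-\kappa$. Steps below $1/T_N$ contribute at most $1$ in total. The other steps fall into $O(N\log n)\le n^2$ dyadic size classes.

Within each of the at most $n^{40}$ monotone stretches, the steps of one class are consecutive. Hence some consecutive run of steps from one class has sum at least $n^2$. By Lemma 2, all amplifier losses are at most $\delta$ along this run. By Lemma 3, this is impossible. ∎

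**Lemma 2 (Memory).** *Suppose that $\tau\le\mu$, all steps are at most $\kappa$, and (7) holds. Then $g_i(s)\le\delta$ for all $s\in\mathcal X$ and all $i\le k$ with $t_k-t_i\le n^{77}$.*

*Proof.* Let $\eta=n^{-72}$. We first show that $|\theta_i(p)|\le\eta$ for all these $i$.

State $p$ can hold only when $y(p)\ge0$, so always $\theta(p)\ge-\mu\kappa\ge-\eta$. By (4), the quantity $\min\{\theta(p),\eta\}$ decreases by at most $2\mu\beta_l$ at iteration $l$. If $\theta_i(p)>\eta$, then
$$\theta_k(p)\ge\eta-2\mu n^{77}\ge\eta/2.$$
This gives $g_k(p)\ge y_k(p)\ge\eta/(2\Gamma)$, contrary to (7).

Now suppose $g_i(s)>\delta=n^{-62}$. Let $i'\le k$ be the first later iteration with $g_{i'}(s)\le\delta/2$. By (5), $t_{i'}-t_i\ge n^{-71}/4$.

Since $\alpha\delta/2>2\eta$, state $p$ charges at every iteration $l\in[i,i')$. Each such iteration increases $\theta(p)$ by at least $\beta_l/4$. The total increase exceeds $2\eta$, a contradiction. ∎

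**Lemma 3 (Amplification).** *Let $\tau\le\mu$ and $1/T_N\le\beta\le\kappa$. Suppose that $\beta_i\in[\beta/2,\beta]$ for $i_0\le i<i_1$, and that $t_{i_1}-t_{i_0}\ge n^2$. Then $g_i(s)>\delta$ for some $s\in\mathcal X$ and some $i\in[i_0,i_1]$.*

*Proof.* Suppose all amplifier losses are at most $\delta$ throughout the run. The run has at least $n^2/\beta$ iterations.

**Step 1: the form of the updates.** Inspecting the modes gives $|y|\le\delta$ at $R$ and $C_0$. It gives $|y|\le\delta+1/T_j$ at the other clocks, and $|y|\le\delta/\chi$ at the pairs. So $|y|\le1/2$ on $\mathcal X$, and no clipping occurs there.

Applying (4) at $R$ gives $\beta=O(\delta)\le\alpha^{30}$. Thus $\beta T_1\le\alpha^6$, while $\beta T_N\ge1$. We can therefore choose $J\in[1,N]$ with
$$\alpha^{12}\le\beta T_J\le\alpha^6.\tag{9}$$

Every active mode in $\mathcal X$ satisfies $\tau|\theta|\le|\sigma|/2$. For the drift of $C_j$ with $j\ge1$, this holds because activity implies $|y|\le1/(T_j-1)$. All other slopes have magnitude at least $n^{-36}$. Therefore, with $M=8\Gamma$, each update has the form
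$$y\leftarrow y-m\beta\sigma,\qquad m\in[1/M,M].\tag{10}$$
The multiplier $m$ may vary with the state and the iteration.

**Step 2: the clocks.** Fix $j\le J$. Within $O(1/\beta)$ iterations, $C_j$ performs a drift followed by a kick. Indeed, kicks and wall steps have size $\Omega(\beta)$. The drift region in which the clock can lie has width $O(1/T_j)$, and it is crossed at speed $\Omega(\beta/T_j)$. From then on $y\ge-M\beta$, so the wall is inactive by (9). Likewise $|y(R)|\le M\beta$ after $O(1/\beta)$ iterations.

*In the rest of the proof, $y$ and $g$ are measured in units of $\beta$.*

At $R$ we have $g(R)=|y|\le M$. Consecutive values of $y$ differ by at least $1/M$. So $g(R)\ge1/(2M)$ in at least one of any two consecutive iterations.

A *sweep* of $C_j$ consists of the iterations after one kick, up to and including the next kick. A kick starts from $y\in[0,M/T_j]$ and ends in $[-M,-1/(2M)]$. If $l\ge1$ further iterations remain in the sweep, then
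$$\frac{l-1}{MT_j}\le-y\le\frac{Ml}{T_j}.\tag{11}$$
Every sweep therefore has length $\Theta(T_j)$. For $j\ge1$, (11) identifies two parts of a sweep.

- In the *closed stretch*, where $l>\alpha M^2T_j+1$, the gate is closed. This stretch contains all but the last $O(\alpha T_j)$ iterations.
- In the later *reset stretch*, where $1\le l<\alpha T_j/(2M^2)$, the gate is open in at least one of any two consecutive iterations.

**Step 3: the induction hypothesis.** Define
$$D_j=\alpha^{10}T_j,\quad E_j=\alpha^{15}T_j,\quad W_j=\alpha^2T_j,\quad\nu_j=\alpha^{14}\Big(1-\frac j{2n}\Big)\ge\frac{\alpha^{14}}2.$$
We prove for each $j\le J$ that the following statements hold after a settling period. Each level adds $O(1/\beta)$ iterations to that period.

- **(a)** At all times, $g(v_j)\le D_j$.
- **(b)** Each sweep of $C_j$, of length $\ell$, contains a *high window* of $W_j$ consecutive iterations with $g(v_j)\ge\nu_j\ell$.
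- **(c)** The same sweep later contains a *low window* of $W_j$ consecutive iterations with $g(v_j)\le E_j$.

For $j=0$ we have $g(v_0)\le Mn^9\le D_0=n^{16}$. In the first $W_0$ iterations of a sweep, $g(v_0)=\Omega(n^9)$, whereas $\nu_0\ell=O(n^8)$. In the last $W_0$ iterations, (11) gives $g(v_0)=O(n^5)\le E_0=n^6$.

Now assume the statements for $j-1$. Write $u=u_j$, $v=v_j$ and $B=2D_{j-1}$. Then $0\le b_u,b_v\le B$.

**Step 4: resetting, which gives (a) and (c).** If $y(s)<-B$ for $s\in\{u,v\}$, then $y(s)+b_s<0\le g(s)$. So $s$ charges and gains at least $\chi/M$. Initially $y(s)\ge-\delta/(\chi\beta)$. Hence, after $O(\delta/(\chi^2\beta))=O(1/\beta)$ iterations, both coordinates remain at least $-B-M\ge-2B$.

Let $\Sigma=y(u)+y(v)$ and $G=\max\{g(u),g(v)\}$. Applying (6) at a state that attains $G$ gives
$$G\le\max\{|y(u)|,|y(v)|\}+B.\tag{12}$$
If $\Sigma>4B$, then $G>2B$. The charge mode at that state is then at most $(1-\chi)G+2\chi B<G$, so the state must hold or drain.

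In any iteration, $\Sigma$ rises by at most $2M\chi$. Consider two consecutive iterations of a reset stretch. If $\Sigma>4B$ at both, a drain occurs, and $\Sigma$ falls by at least $1/M-3M\chi\ge1/(2M)$ over the two. Otherwise $\Sigma$ ends at most at $4B+4M\chi$.

As long as $\Sigma>4B$, it therefore falls by $\Omega(\alpha T_j)-O(\chi T_j)=\Omega(\alpha T_j)$ per sweep. Since $\Sigma\le2\delta/\beta$, it reaches $4B$ within $O(1/\beta)$ iterations.

After that, by induction over sweeps, each reset stretch begins with $\Sigma\le4B+O(\chi T_j)$. The excess disappears in $O(\chi T_j)$ iterations, and $\Sigma\le4B+1$ for the rest of the stretch. This remainder has length $\Omega(\alpha T_j)\ge W_j$. During it, (12) gives
$$G=O(B)=O(\alpha^{16}T_j)\le E_j,$$
which proves (c). At all times after settling,
$$|y(u)|,\ |y(v)|,\ G=O(B+\chi T_j)\le D_j,\tag{13}$$
which proves (a).

**Step 5: pumping, which gives (b).** While the gate is closed, each $s\in\{u,v\}$ either charges or holds. Charging raises $y(s)$ by at least $\chi/M$, and holding lowers it by at most $M\lambda$. If $s$ holds, then (6) and (13) imply
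$$y(s)+b_s=g(s)\ge g(\bar s)-2\chi D_j\ge y(\bar s)+b_{\bar s}-2E_{j-1}.\tag{14}$$

Take a sweep of $C_{j-1}$, of length $\ell$, that lies inside a closed stretch of $C_j$. Let $x$ be the value of $\min\{y(u),y(v)\}$ at its start, and put
$$E=E_{j-1},\qquad d=(1-\alpha)\nu_{j-1}\ell.$$
The total decrease of either coordinate during this sweep is at most $M\lambda\ell=O(E)$. A state that charges throughout a window gains at least
$$\chi W_{j-1}/M=\alpha^{13}T_{j-1}/M\ge d.$$

In the high window, $b_u-b_v\ge d$. Either $v$ charges throughout the window, or it holds at some iteration and (14) applies. In both cases $y(v)\ge x+d-O(E)$ from the end of the window to the end of the sweep.

In the low window, $b_v-b_u\ge-E$. The same two cases, now for $u$, give $y(u)\ge x+d-O(E)$ at the end of the sweep.

Over the sweep, $\min\{y(u),y(v)\}$ has therefore increased by at least
$$d-O(E)\ge\big(\nu_{j-1}-O(\alpha^{15})\big)\ell.\tag{15}$$

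Now take a sweep of $C_j$, of length $\ell'$, and any of the last $W_j$ iterations of its closed stretch. The complete sweeps of $C_{j-1}$ that lie in the stretch and precede this iteration have total length $\ell'-O(\alpha T_j)$. The minimum coordinate starts at no less than $-2B=-O(\alpha^{16}T_j)$. It loses $O(E_{j-1})$ in the two incomplete sweeps. Summing (15), and using $\ell'=\Theta(T_j)$, we get
$$g(v)\ge y(v)\ge\big(\nu_{j-1}-O(\alpha^{15})\big)\ell'\ge\nu_j\ell'.$$
The last inequality holds because $\nu_{j-1}-\nu_j=\frac n2\alpha^{15}$. This proves (b). None of the implicit constants depends on $j$, so the induction is complete.

**Step 6: the contradiction.** All levels up to $J$ settle within $O(n/\beta)$ iterations. The run therefore contains a complete sweep of $C_J$ after settling. In its high window, returning to the original units and using (9),
$$g(v_J)=\Omega(\alpha^{14}\beta T_J)=\Omega(\alpha^{26})>\delta.$$
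This contradicts our assumption. ∎

## B Proof of Theorem 2

### B.1 Design of the instance

Let $L=H-3$, $m=4L$ and $c=1/4$. To *stop with loss* $x\in[-1,1]$ means to move, with probability $(1-x)/2$, to a state that pays $1$ once, and otherwise to receive nothing. The loss of a state is $g=1-2V$.

The episode passes through levels $L,L-1,\dots,0$ until it stops.

- At the initial state, nature chooses any state of level $L$.
- Level $h\ge1$ has one state for each $\Delta\in\{0,c/m,\dots,c\}$. One action stops with loss $\Delta$. The other continues to a state of level $h-1$ chosen by nature.
- Level $0$ has two states. At $z$, action $a$ stops with loss $(1-a)/2$. At $R$, nature chooses $b\in[-1,1]$, and action $a$ stops with loss $ab$.

Transitions depend on the step, so the same $O(H)$ states serve all levels. The policy that always continues, and has $y(z)=1$ and $y(R)=0$, has loss zero.

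Rename $\beta_k/2$ as $\beta_k$, and let $t_k=\sum_{j<k}\beta_j$. Then $y=\tanh\theta$ and $\theta_k(z)=t_k/2$. The variable $\theta(R)$ changes by exactly $\pm\beta_k$ at iteration $k$.

### B.2 Regret analysis

Let $F_h(k)$ be the largest loss in level $h$ at iteration $k$, truncated above at $c$. For a sequence $x$ and $k\ge2$, write $\bar x(k)=\sum_{j<k}\beta_jx(j)/t_k$. We claim that
$$F_h(k)\ge F_{h-1}(k),\qquad F_h(k)\ge\tfrac12F_{h-1}(k)+\tfrac12\bar F_{h-1}(k)-\tfrac cm.\tag{16}$$
The state with $\Delta=c$ gives the first inequality.

For the second, take the largest grid value $\Delta\le\bar F_{h-1}(k)$. If $\Delta\le F_{h-1}(k)$, the first inequality suffices. Otherwise, the weighted average loss of continuing has been at least $\Delta$. So exponential weights stops with probability at least $1/2$ at that state, and its loss is at least $(\Delta+F_{h-1}(k))/2$.

Call iteration $k$ *good* if $t_k>1$ and $|\theta_k(R)|<1$. At every other iteration, $F_0(k)=c$. Define
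$$U_k=\sum_{j<k}\min\{\beta_j,2\}\le2k,\qquad\phi(k)=U_k\,\mathbb 1\{k\text{ is good}\}.$$
If $k$ is good, then $\phi(k)\ge1$, and Lemma 4 below gives $\bar\phi(k)\le\frac34\phi(k)$.

We now induct on $h$, using the second inequality in (16) at good iterations and the first at all others. This yields
$$F_h(k)\ge c\Big(1-(7/8)^h\phi(k)-\frac hm\Big).$$
For $k\le\frac18(8/7)^L$ we obtain $F_L(k)\ge c/2=1/8$. The value at the initial state is therefore at least $1/16$ below optimal. ∎

**Lemma 4.** *If $k$ is good, then $\bar\phi(k)\le\frac34\phi(k)$.*

*Proof.* Let $X=\sum_{j<k,\ j\text{ good}}(\beta_j-2)_+$, and let $\Phi_j=(|\theta_j(R)|-1)_+$. At a good iteration, $\Phi$ rises by at least $(\beta_j-2)_+$. At any other iteration, it falls by at most $\beta_j$.

Since $\Phi_1=\Phi_k=0$, the iterations before $k$ that are not good have total step size at least $X$. Thus $t_k\ge2X$. Also $t_k\ge U_k+X$ by definition. Consequently,
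$$\sum_{j<k}\beta_j\phi(j)\le\sum_{j<k}(U_{j+1}-U_j)U_j+XU_k\le U_k\Big(\frac{U_k+X}2+\frac X2\Big)\le\frac34U_kt_k.\qquad∎$$

## C Proof of Claim 1

Write $V_t=V^{\pi_t}$ and $e(t)=\|V^*-V_t\|_\infty$. The Bellman equation for $\pi^*$ gives, at every state,
$$V^*\le\langle\pi^*,Q_t\rangle+\gamma e(t).\tag{17}$$

**(a)** The continuous-time method is a Lipschitz path $y_t$ with the following property. For almost every $t$ there is a worst-case kernel $P_t$, not necessarily a vertex, such that $q_t-\dot y_t$ lies in the normal cone of $[-1,1]$ at $y_t$, at every state. Almost everywhere we then have
$$q_t\dot y_t\ge0,\qquad q_t(y^*-y_t)\le-\tfrac d{dt}\tfrac12(y_t-y^*)^2.$$

The value of $\pi_u$ under the fixed kernel $P_t$ is at least $V_u$, with equality at $u=t$. At a point of differentiability the two derivatives therefore agree, so
$$\dot V_t=(I-\gamma P_t^{\pi_t})^{-1}(q_t\dot y_t)\ge0.$$

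By (17), $V^*-V_t\le q_t(y^*-y_t)+\gamma e(t)$. Integrating over an interval of length $\Delta$ and using the monotonicity of $V_t$ gives
$$e(t+\Delta)\le\gamma e(t)+2/\Delta.\tag{18}$$
Take $\Delta=\lceil4H/\epsilon\rceil$ and apply (18) a total of $\lceil H\log(2H/\epsilon)\rceil$ times.

**(b)** The update gives $\langle\pi_{k+1},Q_k\rangle\ge V_k$. Under $(s,a)$-rectangularity, the left side is the robust Bellman operator of $\pi_{k+1}$ applied to $V_k$. Monotonicity of that operator gives
$$V_{k+1}\ge\langle\pi_{k+1},Q_k\rangle\ge V_k.$$
Hence $V^*-V_{k+1}\le q_k(y^*-y_{k+1})+\gamma e(k)$ by (17). The optimality condition of the projection gives
$$q_k(y^*-y_{k+1})\le\tfrac12(y^*-y_k)^2-\tfrac12(y^*-y_{k+1})^2.$$
Summing over $\Delta$ iterations gives (18) again, and we conclude as in (a). ∎
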